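\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sprox}{stat-prox}

\title{A short convergence proof for splitting methods\\ with Clarke regular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atenas and Solodov recently proved convergence theorems for versions of the Davis--Yin and Primal-Dual Hybrid Gradient methods with vanishing stepsizes, for functions that are only locally Lipschitz and Clarke regular. Their proofs rest on a general attraction theorem for difference inclusions. We give a short proof that needs no such theorem, no differential inclusion and no chain rule along curves. It consists in looking backward in time: shortly before the iterates come close to a nonstationary point, the objective must have been larger. Hence the objective values can repeatedly climb through a level only at stationary points. We also show that one supplementary assertion, about the dual iterates of the second method, is false as stated, and we prove a corrected version.
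\end{abstract}

\section{Introduction}

We are concerned with the structured optimization problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\; F(x):=f(Lx)+g(x)+h(x),
\end{equation}
where $L:\R^d\to\R^p$ is linear, and none of $f$, $g$, $h$ needs to be smooth or convex. The Davis--Yin splitting (DYS) method \cite{DY} is designed for the case where $L$ is the identity, and the Primal-Dual Hybrid Gradient (PDHG) method \cite{CP} for general $L$. Atenas and Solodov \cite{AS} introduced variants of both, with momentum and vanishing stepsizes, for locally Lipschitz and Clarke regular $f$, $g$, $h$. Their main results \cite[Theorems~4.1 and~5.1]{AS} concern bounded iterates $\{x^k\}$. They say that every accumulation point of $\{F(x^k)\}$ is the value of $F$ at a stationary accumulation point of $\{x^k\}$. If the stationary values form a nowhere dense set, then all accumulation points of $\{x^k\}$ are stationary.

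In \cite{AS}, each method is encoded in a set-valued map, which for DYS acts on a doubled space. The outer limit of the map is estimated, and an attractor is identified. Convergence then comes from a theorem of Zavriev and Perevozchikov \cite{ZP} (see also \cite{SZ}), which is quoted without proof.

The standard route to results of this kind goes through differential inclusions \cite{BHS,DR,DDKL,MMM}. The statements closest to our needs are \cite[Theorem~3.5]{MMM} and \cite[Theorem~3.2]{DDKL}. That route has four stages. Limit curves are extracted from the interpolated iterates by the Arzel\`a--Ascoli theorem. A weak compactness argument shows that they solve $\dot x\in-\partial F(x)$. An almost-everywhere chain rule shows that $F$ decreases along them. Finally, an argument about level crossings returns to the iterates. This approach also handles random noise and some nonregular functions, which we do not consider. An older, discrete approach is due to Nurminskii \cite{Nur}, and was extended to generalized differentiable functions by Norkin; see \cite{MGN}. It follows the iterates forward until they leave a small ball. It relies on an upper estimate of $F$ in terms of subgradients at nearby points, which is not among the hypotheses here.

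The obstacle in all forward arguments is that a negative subgradient need not be a descent direction. For a regular function, however, \emph{a nonzero subgradient is always an ascent direction}. We therefore follow the iterates backward. One subgradient inequality, at one fixed point, then shows that a nonstationary point can only be approached from higher values of $F$. This is incompatible with approaching it at the first passage above a level.

Our contribution is this backward estimate, Lemma~\ref{l:back}, which takes the place of the first three stages above and reduces the fourth to a paragraph. Only the elementary properties of the Clarke subdifferential in Section~\ref{ss:tools} are used without proof. The other ideas are borrowed. Separating the subgradients from the origin on a small ball, and examining level crossings, are devices from \cite{Nur,MGN}; crossings also appear in \cite{DR,DDKL}. The subgradient inequality is used in both directions of time in the usual proof of the chain rule for regular functions \cite[Section~5]{DDKL}. The reading of DYS and PDHG as subgradient steps is from \cite{AS}. We have not seen the backward argument elsewhere, although we have not examined the original proof in \cite{ZP}.

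We obtain all of \cite[Theorem~4.1]{AS}, and all of \cite[Theorem~5.1]{AS} except its last clause, under the same hypotheses. That clause asserts that some accumulation point of the dual iterates is a multiplier. It is false (Example~\ref{ex:dual}), and we prove that it becomes true if convex combinations of such points are allowed.

Section~\ref{s:prelim} fixes the notation. Section~\ref{s:back} contains the whole convergence argument. Sections~\ref{s:DYS} and~\ref{s:PDHG} apply it to DYS and to PDHG, respectively.

\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Tools from nonsmooth analysis}\label{ss:tools}

We write $\acc\{v^k\}$ for the set of accumulation points of a sequence, and $\conv$ for the convex hull. The Clarke subdifferential $\partial F$ of a locally Lipschitz function $F$ has nonempty compact convex values and a closed graph, and it is bounded on bounded sets \cite[Propositions~2.1.2 and~2.1.5]{Clarke}. The set of stationary points is $S=\{x:0\in\partial F(x)\}$.

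Clarke regularity has its standard meaning: for all $x$ and $v$, the directional derivative $F'(x;v)$ exists and equals $\max_{s\in\partial F(x)}\ip{s}{v}$.\footnote{In \cite{AS} regularity is described through the limiting subdifferential, with a reference to \cite[Corollary~8.11]{RW}. For locally Lipschitz functions, the notion in that reference is the one used here.} The difference quotients are equi-Lipschitz in $v$, so they converge uniformly on the unit sphere. Thus, for every $x$ and every $s\in\partial F(x)$,
\begin{equation}\label{eq:regular}
F(y)\ge F(x)+\ip{s}{y-x}+o(\|y-x\|)\quad\text{as } y\to x.
\end{equation}
If $f$, $g$, $h$ are locally Lipschitz and regular, then so is the function $F$ in \eqref{eq:problem}, and
\begin{equation}\label{eq:sum}
\partial F(x)=L^*\partial f(Lx)+\partial g(x)+\partial h(x);
\end{equation}
see \cite[Section~2.3]{Clarke}. For $t>0$, the stationary proximal map of \cite{AS} is defined by
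\[
x\in\sprox_{t\varphi}(y)\iff y-x\in t\,\partial\varphi(x).
\]

\subsection{Components and attractors}\label{ss:attractor}

The following notions serve only to state the conclusions in the form given in \cite{AS}.

A set is \emph{$F$-connected} if its image under $F$ is an interval, possibly a single point. The \emph{$F$-connected components} of a set $B$ are its maximal $F$-connected subsets. They are the sets $B\cap F^{-1}(I)$, where $I$ is a connected component of $F(B)$. Each nonempty $F$-connected subset of $B$ lies in exactly one of them.

Suppose that $v^{k+1}\in v^k-\alpha_k\Phi(k,v^k)$ for a set-valued map $\Phi$. Let $\overline\Phi(v)$ be the outer limit of $\Phi(k,\hat v)$ as $k\to\infty$ and $\hat v\to v$. Given a compact convex set $C\supseteq\acc\{v^k\}$ with normal cone $N_C$, and a locally Lipschitz function $\mathcal L$, the \emph{attractor} is
\begin{equation}\label{eq:A}
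A=\Big\{v\in C:\ \inf_{\phi\in\overline\Phi(v)}\ip{r}{\phi}\le0\ \text{ for all } r\in\conv\big(\partial\mathcal L(v)\cup N_C(v)\big)\Big\}.
\end{equation}
What we prove about $A$ holds for every such $\Phi$ and $C$, so the particular choices made in \cite{AS} need not be recalled.

\section{Subgradient sequences viewed backward}\label{s:back}

Consider a sequence in $\R^d$ of the form
\begin{equation}\label{eq:iter}
x^{k+1}=x^k-\alpha_kw^k,\qquad \alpha_k>0,\quad\alpha_k\to0,\quad\sum_{k=1}^\infty\alpha_k=\infty.
\end{equation}
The set of its limiting directions at a point $x$ is
\[
D(x)=\big\{w:\ (x,w)\in\acc\{(x^k,w^k)\}\big\}.
\]
The following assumption is in force throughout this section.

\begin{assumption}\label{as:abstract}
The function $F$ is locally Lipschitz and Clarke regular. The sequences $\{x^k\}$ and $\{w^k\}$ are bounded and satisfy \eqref{eq:iter}, and $D(x)\subseteq\partial F(x)$ for all $x$.
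\end{assumption}

The set $D(x)$ is compact, and it is nonempty exactly when $x\in\acc\{x^k\}$. Since $\partial F(x)$ is convex,
\begin{equation}\label{eq:E}
E:=\{x:\ 0\in\conv D(x)\}\subseteq S\cap\acc\{x^k\}.
\end{equation}
The set $E$ is compact too. Indeed, by Carath\'eodory's theorem it is the projection of the compact set of tuples $(x,w_0,\dots,w_d,\lambda)$ with $w_i\in D(x)$, $\lambda$ in the unit simplex, and $\sum_i\lambda_iw_i=0$.

We regard $t_k=\alpha_1+\dots+\alpha_{k-1}$ as the time of the $k$-th iterate. Fix $M>\sup_k\|w^k\|$, so that
\begin{equation}\label{eq:speed}
\|x^m-x^n\|\le M|t_m-t_n|\quad\text{for all } m,n.
\end{equation}
Given indices $n_j\to\infty$ and $T>0$, we go back by time $T$ by letting $m_j=m_j(T)$ be the smallest index with $t_{m_j}\ge t_{n_j}-T$. Since $t_k\to\infty$ and $\alpha_k\to0$,
\begin{equation}\label{eq:window}
m_j\to\infty,\qquad 0\le t_{n_j}-t_{m_j}\le T,\qquad t_{n_j}-t_{m_j}\to T.
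\end{equation}

\begin{lemma}[Backward ascent]\label{l:back}
If $n_j\to\infty$ and $x^{n_j}\to\bar x\notin E$, then for all sufficiently small $T>0$,
\[
\liminf_{j\to\infty}F(x^{m_j})>F(\bar x).
\]
\end{lemma}

\begin{proof}
Let $s$ be the point of least norm in $\conv D(\bar x)$. Then $s\ne0$, $s\in\partial F(\bar x)$, and $\ip{s}{w}\ge\|s\|^2$ for all $w\in D(\bar x)$. Put $\kappa=\|s\|^2/3$. For small enough $\rho>0$,
\begin{align}
\ip{s}{w^k}&\ge2\kappa &&\text{if } k\ge1/\rho \text{ and } \|x^k-\bar x\|\le\rho,\label{eq:drift}\\
F(y)-F(\bar x)&\ge\ip{s}{y-\bar x}-\frac{\kappa}{M}\|y-\bar x\| &&\text{if } \|y-\bar x\|\le\rho.\label{eq:lower}
\end{align}
Indeed, if \eqref{eq:drift} failed for arbitrarily small $\rho$, a subsequence would produce $w\in D(\bar x)$ with $\ip{s}{w}\le2\kappa<\|s\|^2$. Inequality \eqref{eq:lower} follows from \eqref{eq:regular}.

Let $T<\rho/M$. By \eqref{eq:speed} and \eqref{eq:window}, for large $j$ all the points $x^{m_j},\dots,x^{n_j}$ are within $\rho$ of $\bar x$, and $m_j\ge1/\rho$. Summing \eqref{eq:drift} gives
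\[
\ip{s}{x^{m_j}-x^{n_j}}=\sum_{k=m_j}^{n_j-1}\alpha_k\ip{s}{w^k}\ge2\kappa\,(t_{n_j}-t_{m_j}).
\]
Now take $y=x^{m_j}$ in \eqref{eq:lower}, and use $x^{n_j}\to\bar x$ and \eqref{eq:speed}:
\[
F(x^{m_j})-F(\bar x)\ge\ip{s}{x^{m_j}-x^{n_j}}-\frac{\kappa}{M}\|x^{m_j}-x^{n_j}\|-o(1)\ge\kappa\,(t_{n_j}-t_{m_j})-o(1).
\]
The right-hand side tends to $\kappa T>0$.
\end{proof}

Let $a=\liminf_kF(x^k)$ and $b=\limsup_kF(x^k)$. We apply the lemma at first passages above a level between $a$ and $b$.

\begin{theorem}\label{t:abstract}
Under Assumption~\ref{as:abstract}:
\begin{enumerate}[(i)]
\item $\acc\{F(x^k)\}=F(E)=[a,b]$.
\item If $F(S)$ has empty interior, then $\{F(x^k)\}$ converges and $\acc\{x^k\}=E$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $a=b$, the conclusion of Lemma~\ref{l:back} is impossible. So $\acc\{x^k\}=E$, and both items hold.

Suppose that $a<b$, and take any $c'$ and $c$ with $a<c'<c<b$. Choose $i_j\to\infty$ with $F(x^{i_j})<c'$, and let $n_j$ be the first index after $i_j$ with $F(x^{n_j})>c$. Thus
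\begin{equation}\label{eq:below}
F(x^k)\le c\quad\text{for } i_j\le k<n_j.
\end{equation}
Pass to a subsequence with $x^{n_j}\to\bar x$. Then $x^{n_j-1}\to\bar x$ as well, so $F(\bar x)=c$. If $\ell>0$ is a Lipschitz constant of $F$ on a ball containing the iterates, \eqref{eq:speed} gives
\[
t_{n_j}-t_{i_j}>\frac{c-c'}{\ell M}.
\]
For every $T>0$ smaller than this constant, \eqref{eq:window} yields $i_j<m_j<n_j$ for large $j$, and so $F(x^{m_j})\le F(\bar x)$ by \eqref{eq:below}. Lemma~\ref{l:back} forces $\bar x\in E$, whence $c\in F(E)$. Therefore
\[
(a,b)\subseteq F(E)\subseteq\acc\{F(x^k)\}\subseteq[a,b].
\]
As $F(E)$ is compact, (i) follows. Finally, $(a,b)\subseteq F(S)$, so the case $a<b$ does not occur under the hypothesis of (ii).
\end{proof}

In particular, $E$ is nonempty and $F$-connected. Hence any set $B\supseteq E$ has one $F$-connected component $B^*$ containing $E$. Since $E\subseteq B^*\cap\acc\{x^k\}\subseteq\acc\{x^k\}$, item (i) gives
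\begin{equation}\label{eq:component}
\acc\{F(x^k)\}=F\big(B^*\cap\acc\{x^k\}\big).
\end{equation}

\section{DYS method for Clarke regular functions}\label{s:DYS}

In this section $F=f+g+h$. We recall the method and the hypotheses of \cite[Section~4]{AS}, except that we allow any initial $z^1$.

\begin{algo}[DYS with momentum]\label{a:DYS}
Start from $x^0,x^1,z^1\in\R^d$. For $k=1,2,\dots$, take positive $\alpha_k,\sigma_k,\tau_k,\gamma_k$ and $s_h^k\in\partial h(x^k)$, and let
\begin{align*}
y^k&\in\sprox_{\sigma_kg}(2x^k-z^k-\alpha_ks_h^k),\\
z^{k+1}&=z^k+y^k-x^k,\\
u^k&\in\sprox_{\tau_kf}(z^{k+1}),\\
x^{k+1}&=u^k+\gamma_k(x^k-x^{k-1}).
\end{align*}
\end{algo}

\begin{assumption}\label{as:DYS}
Each of $f$, $g$, $h$ is locally Lipschitz and Clarke regular, the sequences $\{x^k\}$, $\{u^k\}$, $\{y^k\}$ are bounded, and
\[
\alpha_k\to0,\quad\sum_k\alpha_k=\infty,\quad\frac{\tau_k}{\alpha_k}\to1,\quad\frac{\sigma_k}{\alpha_k}\to1,\quad\frac{\gamma_k}{\alpha_k}\to0,\quad\frac{\gamma_{k-1}}{\alpha_k}\to0.
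\]
\end{assumption}

\subsection{DYS as a subgradient sequence}

\begin{proposition}\label{p:DYS}
Under Assumption~\ref{as:DYS}, we have $u^k-x^k\to0$, and Assumption~\ref{as:abstract} holds with $w^k=(x^k-x^{k+1})/\alpha_k$.
\end{proposition}

\begin{proof}
The first three lines of the algorithm provide $s_g^k\in\partial g(y^k)$ and $s_f^k\in\partial f(u^k)$ such that
\[
z^{k+1}=x^k-\alpha_ks_h^k-\sigma_ks_g^k,\qquad u^k=z^{k+1}-\tau_ks_f^k.
\]
The three sequences of subgradients are bounded, so the fourth line gives
\[
w^k=\frac{\tau_k}{\alpha_k}s_f^k+\frac{\sigma_k}{\alpha_k}s_g^k+s_h^k-\frac{\gamma_k}{\alpha_k}(x^k-x^{k-1})=s_f^k+s_g^k+s_h^k+o(1).
\]
Hence $\{w^k\}$ is bounded, and $x^{k+1}-x^k$, $z^{k+1}-x^k$ and $u^k-x^k$ all tend to zero. Then $y^k-x^k=z^{k+1}-z^k\to0$ as well.

Suppose that $(x^k,w^k)\to(x,w)$ along a subsequence. Along it, $u^k\to x$ and $y^k\to x$. Refine it so that $s_f^k$, $s_g^k$, $s_h^k$ converge. The closed graph property and \eqref{eq:sum} give $w\in\partial F(x)$.
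\end{proof}

\subsection{Convergence of Algorithm~\ref{a:DYS}}

The next result contains \cite[Theorem~4.1]{AS}, since a nowhere dense set has empty interior.

\begin{theorem}[Convergence of DYS]\label{t:DYS}
Under Assumption~\ref{as:DYS}, there is an $F$-connected component $S^*$ of $S$ with the following properties.
\begin{enumerate}[(i)]
\item $\acc\{F(x^k)\}=\acc\{F(u^k)\}=F\big(S^*\cap\acc\{x^k\}\big)$.
\item If $F(S)$ has empty interior, then $\acc\{x^k\}=\acc\{u^k\}\subseteq S^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{p:DYS}, the results of Section~\ref{s:back} apply. Let $S^*$ be the component containing $E$. The claims about $\{x^k\}$ follow from \eqref{eq:component} with $B=S$ and from Theorem~\ref{t:abstract}(ii). They pass to $\{u^k\}$ because $u^k-x^k\to0$ and $F$ is Lipschitz on bounded sets.
\end{proof}

\begin{remark}[The label of the component]
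In \cite{AS} the component is labeled by means of the attractor \eqref{eq:A} for $v^k=(x^k,u^{k-1})$ and $\mathcal L(x,u)=\frac12(F(x)+F(u))$. Namely, $S^j$ denotes the $F$-connected component of $S$ that contains the first projection of an $\mathcal L$-connected component $A^j$ of $A$. Our $S^*$ is of this form. The last line of the algorithm and $\gamma_k+\gamma_{k-1}=o(\alpha_k)$ give
\[
v^k=(x^k,x^k)+o(1),\qquad (v^k-v^{k+1})/\alpha_k=(w^k,w^k)+o(1).
\]
So $(x,x)\in C$ and $(w,w)\in\overline\Phi(x,x)$ whenever $w\in D(x)$. If $x\in E$, then for any $r=(r_1,r_2)$ some $w\in D(x)$ has $\ip{r_1+r_2}{w}\le0$. Hence $\{(x,x):x\in E\}\subseteq A$. The image of this set under $\mathcal L$ is the interval $F(E)$, so the set lies in one $A^j$. The corresponding $S^j$ contains $E$, and therefore equals $S^*$.
\end{remark}

\section{PDHG method for Clarke regular functions}\label{s:PDHG}

We return to $F=f\circ L+g+h$. The method and the hypotheses are those of \cite[Section~5]{AS}, with the iterations numbered from $1$.

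\begin{algo}[PDHG]\label{a:PDHG}
Start from $x^1=u^1\in\R^d$ and $z^1\in\R^p$. For $k=1,2,\dots$, take positive $\alpha_k,\sigma_k,\tau_k,\theta_{k+1}$ and $s_h^k\in\partial h(x^k)$, and let
\begin{align*}
y^{k+1}&\in\sprox_{\sigma_k^{-1}f}(Lu^k+\sigma_k^{-1}z^k),\\
z^{k+1}&=z^k+\sigma_k(Lu^k-y^{k+1}),\\
x^{k+1}&\in\sprox_{\tau_kg}(x^k-\alpha_ks_h^k-\alpha_kL^*z^{k+1}),\\
u^{k+1}&=x^{k+1}+\theta_{k+1}(x^{k+1}-x^k).
\end{align*}
\end{algo}

\begin{assumption}\label{as:PDHG}
Each of $f$, $g$, $h$ is locally Lipschitz and Clarke regular, the sequences $\{x^k\}$ and $\{z^k\}$ are bounded, and
\[
\alpha_k\to0,\quad\sum_k\alpha_k=\infty,\quad\frac{\tau_k}{\alpha_k}\to1,\quad\sigma_k\to\infty,\quad\sup_k\theta_k<\infty.
\]
\end{assumption}

\subsection{PDHG as a subgradient sequence}

To keep track of the dual iterates, put $Z(x)=\acc\{z^k\}\cap\partial f(Lx)$.

\begin{proposition}\label{p:PDHG}
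Under Assumption~\ref{as:PDHG}, we have $u^k-x^k\to0$ and $y^{k+1}-Lx^k\to0$. Assumption~\ref{as:abstract} holds with $w^k=(x^k-x^{k+1})/\alpha_k$, and more precisely
\begin{equation}\label{eq:D-PDHG}
D(x)\subseteq L^*Z(x)+\partial g(x)+\partial h(x)\quad\text{for all } x.
\end{equation}
\end{proposition}

\begin{proof}
The first two lines of the algorithm say that $z^{k+1}\in\partial f(y^{k+1})$. The third provides $s_g^k\in\partial g(x^{k+1})$ such that
\[
w^k=L^*z^{k+1}+\frac{\tau_k}{\alpha_k}s_g^k+s_h^k.
\]
Thus $\{w^k\}$ is bounded and $x^{k+1}-x^k\to0$. The fourth line gives $u^k-x^k\to0$. The second gives $y^{k+1}-Lu^k=(z^k-z^{k+1})/\sigma_k\to0$, and hence $y^{k+1}-Lx^k\to0$.

Suppose that $(x^k,w^k)\to(x,w)$ along a subsequence. Along it, $x^{k+1}\to x$ and $y^{k+1}\to Lx$. Refine it so that $z^{k+1}$, $s_g^k$, $s_h^k$ converge. The closed graph property gives \eqref{eq:D-PDHG}, and then \eqref{eq:sum} gives $D(x)\subseteq\partial F(x)$.
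\end{proof}

\subsection{Convergence of Algorithm~\ref{a:PDHG}}

The next result contains \cite[Theorem~5.1]{AS}, with its last clause corrected.

\begin{theorem}[Convergence of PDHG]\label{t:PDHG}
Under Assumption~\ref{as:PDHG}, we have $\acc\{u^k\}=\acc\{x^k\}$ and $\acc\{y^k\}=L(\acc\{x^k\})$. Let $B$ be either $S$ or the attractor \eqref{eq:A} for $v^k=x^k$ and $\mathcal L=F$. There is an $F$-connected component $B^*$ of $B$ with the following properties.
\begin{enumerate}[(i)]
\item $\acc\{F(x^k)\}=F\big(B^*\cap\acc\{x^k\}\big)$.
\item If $F(S)$ has empty interior, then $\acc\{x^k\}\subseteq B^*\cap S$, and for every $\bar x\in\acc\{x^k\}$ there is $\bar z\in\conv Z(\bar x)\subseteq\conv(\acc\{z^k\})$ with
\begin{equation}\label{eq:KKT}
0\in L^*\bar z+\partial g(\bar x)+\partial h(\bar x),\qquad\bar z\in\partial f(L\bar x).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
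Proposition~\ref{p:PDHG} gives the first assertion and shows that Section~\ref{s:back} applies. We know that $E\subseteq S$. Also $E\subseteq A$: if $x\in E$, then $x\in C$, and for any $r$ some $w\in D(x)\subseteq\overline\Phi(x)$ has $\ip{r}{w}\le0$. So (i) is \eqref{eq:component}.

Under the hypothesis of (ii), Theorem~\ref{t:abstract} gives $\acc\{x^k\}=E\subseteq B^*\cap S$. For $\bar x\in E$, taking convex hulls in \eqref{eq:D-PDHG} yields $0\in L^*\conv Z(\bar x)+\partial g(\bar x)+\partial h(\bar x)$. Since $\conv Z(\bar x)\subseteq\partial f(L\bar x)$, this proves \eqref{eq:KKT}.
\end{proof}

In \cite[Theorem~5.1(ii)]{AS}, relation \eqref{eq:KKT} is asserted for some $\bar z\in\acc\{z^k\}$, although the proof there checks only $\bar z\in\partial f(L\bar x)$. By Theorem~\ref{t:PDHG} the assertion is true whenever $Z(\bar x)$ is convex, for instance when $\{z^k\}$ converges or $\partial f(L\bar x)$ is a singleton. In general it fails, even for convex problems.

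\begin{example}[The convex hull is needed]\label{ex:dual}
Let $d=p=1$, $L=1$, $f=|\cdot|$ and $g=h=0$, so that $F(S)=\{0\}$. Take
\[
\alpha_k=\tau_k=\frac1k+\frac1{k+1},\qquad\sigma_k=3k,\qquad\theta_k=1,\qquad x^1=u^1=-1,\qquad z^1=1.
\]
We claim that, for all $k\ge1$,
\[
x^k=\frac{(-1)^k}{k},\qquad z^k=(-1)^{k-1},\qquad(-1)^ku^k\ge\frac1k.
\]
This is true for $k=1$. If it is true for $k$, then $q=u^k+z^k/\sigma_k$ satisfies $(-1)^kq\ge2/(3k)>1/\sigma_k$. The first line of the algorithm is soft thresholding, so $y^{k+1}=q-(-1)^k/\sigma_k$ and $z^{k+1}=\sigma_k(q-y^{k+1})=(-1)^k$. It follows that
\[
x^{k+1}=x^k-\alpha_k(-1)^k=\frac{(-1)^{k+1}}{k+1},\qquad(-1)^{k+1}u^{k+1}=\frac2{k+1}+\frac1k,
\]
which proves the claim. Thus Assumption~\ref{as:PDHG} holds, $x^k\to0$, and $\acc\{z^k\}=\{-1,1\}$. However, \eqref{eq:KKT} requires $\bar z=0$.
\end{example}

\end{document}
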